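# RELATIVE RISKS THAT CAN BE ESTIMATED AT THE PARAMETRIC RATE WHATEVER THE LAW OF THE COVARIATE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure time has conditional hazard $\eta(t)f_\beta(Z)$ and is followed over a finite period. The real covariate $Z$ is observed with an additive error of known law. The baseline $\eta$, the density of $Z$ and the censoring law given $Z$ are unspecified. We ask which relative risks admit a $\sqrt n$-consistent estimator of $\beta$ for every error law. For identifiable families $1+\beta f(z)$, and $f(\beta z)$ with $\beta>0$, the answer depends on one number $\sigma_c(f)$. This number is infinite unless $f$ is meromorphic, and it is then the Beurling–Malliavin radius of completeness of almost every complex level set of $f$. The parametric rate is attainable for every error law if and only if $\sigma_c(f)=0$. It is attainable for every bounded error density with nonvanishing Fourier transform if and only if $\sigma_c(f)<\infty$. The excess relative risk model has the first property. The Cox model has neither, and for a Baire-generic error density it admits no $\sqrt n$-consistent estimator. For errors with power tails and enough moments, we also compute the critical size of the Cox coefficient.

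## 1. INTRODUCTION

Let a failure time $T$ depend on a real covariate $Z$ through the hazard function $\eta(t)f_{\beta^0}(Z)$, where the relative risk $f_\beta$ belongs to a parametric family. Follow-up ends at a censoring time $C\le\tau<\infty$. The covariate is recorded as $U=Z+\varepsilon$, with an independent error $\varepsilon$ of known law $\nu$. The data are $n$ independent copies of $(X,D,U)$, where $X=\min(T,C)$ and $D=\mathbb 1_{T\le C}$.

Martin-Magniette and Taupin [16] estimate $\beta^0$, together with a parametric baseline, by deconvolving a weighted least squares criterion. They single out two models in which the parametric rate does not depend on the form of the error density: the Cox model $e^{\beta z}$ and the excess relative risk model $1+\beta z$. In their examples, the Fourier transform of the error has no zeros and decays at most at a Gaussian rate.

We take this property literally. Which relative risks can be estimated at the rate $\sqrt n$, by any method, under every error law? The two models of [16] turn out to lie at opposite ends of the answer.

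### 1.1. Our results

Let $PW_\sigma$ be the space of square integrable functions whose Fourier transform vanishes outside $[-\sigma,\sigma]$. Define the *critical bandwidth* of a function $f$ on an interval $I$ by

$$\sigma_c(f)=\inf\{\sigma>0:\ V=fW\text{ on }I\text{ for some }V,W\in PW_\sigma,\ W\ne0\}.\tag{1.1}$$

Consider an identifiable family $1+\beta f(z)$, or $f(\beta z)$ with $\beta>0$ on the line or the positive half-line. Table 1 shows when a $\sqrt n$-consistent estimator exists (Corollary 4.1).

| | every error law | every bounded error density with nonvanishing transform | example |
|---|---|---|---|
| $\sigma_c(f)=0$ | yes | yes | $1+\beta z$ |
| $0<\sigma_c(f)<\infty$ | no | yes | $1+\beta\cos z$ |
| $\sigma_c(f)=\infty$ | no | no, and failure is generic | $e^{\beta z}$ |

TABLE 1. Existence of a $\sqrt n$-consistent estimator.

Theorem 4.1 computes $\sigma_c(f)$ from the complex level sets of $f$.

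Each "yes" is obtained with an asymptotically Gaussian estimator. It needs no model for the baseline and no moment of $Z$ or $\varepsilon$, and it allows the censoring to depend on $Z$.

Each "no" concerns all estimators, with no requirement of regularity or uniformity, and holds with a known baseline. For meromorphic $f$, it holds even when nobody is censored before $\tau$.

We then locate the boundary in the Cox model (Theorem 5.1). A weighted integral of the logarithm of the characteristic function of $\varepsilon$ defines a number $\beta_c(\nu)\in[0,\infty]$. If $\mathbb E|Z|<\infty$, the parametric rate is attained on compact subintervals of $(-\beta_c,\beta_c)$. If the error has power tails and enough moments, and $Z$ ranges over the line, it is unattainable beyond $\beta_c$.

The covariate is scalar throughout. We do not study efficiency, the equality cases of the thresholds, or the best rate when $\sqrt n$ is out of reach.

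### 1.2. Previous results and ideas

In the Cox model, corrected scores and likelihoods [2, 12, 17] rest on the moment generating function of $\varepsilon$. The later theory still assumes exponential moments [13]. The method of [16] replaces them by a lower bound on the characteristic function. For the excess relative risk model, Wang et al. [24] use an instrumental variable observed in a subcohort. Tsiatis and Ma [22] build estimators from the efficient score in general measurement error models, which requires that score to be nondegenerate. Errors whose characteristic function has zeros have been studied in density deconvolution; see [3] and its references. We know of no earlier characterization of the relative risks, or regression functions, that keep the parametric rate under all error laws.

Several ingredients are borrowed.

- Smoothing the relative risk by a weight $W$ is the idea of [7, 16]. Our weights may change sign and depend on $\beta$.
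- The link between unbiased corrections and entire functions goes back to Stefanski [21], for Gaussian errors.
- Comparing subjects in pairs to remove a nuisance function is classical (see [14]), as is the use of infinitely many moment conditions [9].
- The description of estimating functions by conditional expectations given the latent variable is that of [6, 22]. Zero information as an obstacle to regular estimation is due to Chamberlain [10]; a standard category argument lets us drop regularity.
- Theorem 4.1 combines theorems of Frostman, Nevanlinna, Krein, and Beurling and Malliavin.
- Lemma 8.2 is a weighted form of Szegő's theorem. Related results for smooth functions on the circle are in [1, 15].

Section 2 gives the assumptions and Section 3 the estimator. The characterization is stated in Section 4, and Section 5 treats the Cox model. Examples follow in Section 6 and proofs in Sections 7 and 8.

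## 2. MODEL, ASSUMPTIONS AND NOTATIONS

**Notation.** We write $\mu^*(s)=\int e^{is\cdot x}\mu(dx)$ for a finite measure $\mu$, and $\langle x\rangle=1+|x|$. A dot denotes differentiation in $\beta$. Elements of $PW_\sigma$ are identified with their entire extensions. On the real line they satisfy $\|W\|_\infty\le C_\sigma\|W\|_2$. We set $\inf\emptyset=\infty$ and

$$\sigma(\nu)=\inf\{s>0:\nu^*(s)=0\}.$$

By continuity, $\sigma(\nu)>0$ for every probability law $\nu$.

**Model assumptions.** Let $I$ be an open interval. Let $\mathbb B\subset\mathbb R^m$ be compact and convex, with $\beta^0$ in its interior.

**(A1)** The functions $f_\beta(z)>0$ and $\dot f_\beta(z)$ are continuous on $\mathbb B\times I$.

**(A2)** The covariate has a density $g$ on $I$, and $0<\int_0^\tau\eta<\infty$. Given $Z$, the times $T$ and $C$ are independent, and $\mathbb P(C=\tau\mid Z)>0$ almost surely. The error is independent of $(Z,T,C)$.

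**Identifiability assumption.**

**(A3)** For $\beta\ne\beta^0$ and $v\ne0$, neither $f_\beta(Z)/f_{\beta^0}(Z)$ nor $v^\top\dot f_{\beta^0}(Z)/f_{\beta^0}(Z)$ is almost surely constant.

We consider only families for which (A3) holds whenever $g>0$ on $I$.

Let $\mathcal P$ be the model defined by (A1)–(A3). Let $\mathcal P_1\subset\mathcal P$ be the submodel in which $\eta=1$ and $g$ is positive, continuous and $O(e^{-z^2})$ on $I$. Let $\mathcal P_0\subset\mathcal P_1$ be the submodel in which also $C=\tau$.

Given $\nu$, we call $\beta$ **$\sqrt n$-estimable** in a model if one sequence of estimators satisfies $\sqrt n(\hat\beta-\beta^0)=O_{\mathbb P}(1)$ at every point of that model.

**Conditions on the error.** These are imposed only where stated. The first is the standing assumption of [16].

**(N)** The law $\nu$ has a bounded density, and $\nu^*$ has no real zero.

**(P)** For some $\kappa>1$ and $r>(\kappa+1)/2$, we have $\mathbb E|\varepsilon|^r<\infty$ and $\inf_x\langle x\rangle^\kappa\nu([x,x+\ell])>0$ for every $\ell>0$.

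Student laws with more than two degrees of freedom satisfy (P). So does the law of a variable $\xi$ with density proportional to $x^{-4}\sin^4(x/4)$, with $\kappa=4$. The characteristic function $\phi_\xi$ is a cubic spline, positive on $(-1,1)$ and zero elsewhere.

## 3. ESTIMATION PROCEDURE

Let $Q$ be the subprobability law of $(Z_1,Z_2)$ on the event $\{D_1=1,\ X_1\le X_2\}$. With $y(t,z)=\mathbb P(X\ge t\mid Z=z)$,

$$Q(dz,dz')=f_{\beta^0}(z)K(z,z')\,dz\,dz',\qquad K(z,z')=g(z)g(z')\int_0^\tau\eta(t)y(t,z)y(t,z')\,dt.\tag{3.1}$$

We have $Q\le g\otimes g$. All nuisance parameters enter through $K$, which is symmetric and is positive $g\otimes g$-almost everywhere. Hence $\int k\,dQ=0$ for every bounded $k$ such that $k(z,z')f_{\beta^0}(z)$ is antisymmetric.

We use sequences of kernels of the form

$$k_{\beta,j}(z,z')=\operatorname{Re}\int e^{i(sz+s'z')}\nu^*(s)\nu^*(s')\,a_{\beta,j}(s,s')\,\varrho(ds,ds'),\qquad j\ge1,$$

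under the following condition.

**(K)** The measure $\varrho$ is finite, each map $\beta\mapsto a_{\beta,j}\in L^2(\varrho)$ is continuous, and $\sup_\beta\|a_{\beta,j}\|\le Cj$.

Define $\tilde k_{\beta,j}$ by the same integral without the factor $\nu^*(s)\nu^*(s')$. Then $\mathbb E\,\tilde k_{\beta,j}(z+\varepsilon_1,z'+\varepsilon_2)=k_{\beta,j}(z,z')$. Put

$$M_n(\beta)=\Big(\frac{2^{-j}}{n(n-1)}\sum_{i\ne l}D_i\mathbb 1_{X_i\le X_l}\,\tilde k_{\beta,j}(U_i,U_l)\Big)_{j\ge1},\qquad\hat\beta\in\arg\min_{\beta\in\mathbb B}\|M_n(\beta)\|_{\ell^2}.\tag{3.2}$$

The mean of $M_n(\beta)$ is $M(\beta)=\big(2^{-j}\int k_{\beta,j}\,dQ\big)_{j\ge1}$.

**Proposition 3.1.** *Assume (K). Suppose that $M$ vanishes exactly at $\beta^0$ and has an injective derivative $\dot M:\mathbb R^m\to\ell^2$ there. Then $\mathbb E|\hat\beta-\beta^0|^2=O(1/n)$ and*

$$\sqrt n(\hat\beta-\beta^0)=-(\dot M^\top\dot M)^{-1}\dot M^\top\sqrt n\,M_n(\beta^0)+o_{\mathbb P}(1).$$

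*The right-hand side converges in law to a centered Gaussian vector.*

Our first estimator requires weights as in (1.1) that are smooth in $\beta$.

**(W$_\sigma$)** There are $C^1$ maps $\beta\mapsto W_\beta$ and $\beta\mapsto V_\beta$, from $\mathbb B$ to the real elements of $PW_\sigma$, such that $W_\beta\neq0$ and $V_\beta=f_\beta W_\beta$ on $I$.

Take $\delta>0$ with $\sigma+\delta<\sigma(\nu)$. Let $(\omega_j)$ enumerate the real and imaginary parts of $e^{i(sz+s'z')}-e^{i(s'z+sz')}$ for rational $s,s'\in[-\delta,\delta]$. Set

$$k_{\beta,j}(z,z')=W_\beta(z)V_\beta(z')\,\omega_j(z,z').$$

These kernels have spectrum in $[-\sigma-\delta,\sigma+\delta]^2$, where $|\nu^*(s)\nu^*(s')|$ is bounded below. By Plancherel's formula, (K) holds with Lebesgue measure on this square. We write $\hat\beta_1$ for the estimator (3.2).

## 4. ASYMPTOTIC PROPERTIES

### 4.1. The critical bandwidth

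For $\Lambda\subset\mathbb C$, let

$$R(\Lambda)=\inf\{\sigma>0:\text{ some nonzero element of }PW_\sigma\text{ vanishes on }\Lambda\}.$$

This is the radius of completeness of the exponentials with frequencies in $\Lambda$. It is infinite unless $\Lambda$ satisfies the Blaschke condition

$$\sum_{w\in\Lambda}\frac{|\operatorname{Im}w|}{1+|w|^2}<\infty.\tag{4.1}$$

Under (4.1), Beurling and Malliavin [5] expressed it as a density of $\Lambda$.

**Theorem 4.1.** *Let $f$ be real, continuous and nonconstant on $I$.*

*1) If $f$ has no meromorphic extension to $\mathbb C$, then $\sigma_c(f)=\infty$.*

*2) If it has one, then $R(f^{-1}(\lambda))\le\sigma_c(f)$ for all $\lambda\in\mathbb C$, with equality for almost every $\lambda$.*

*3) Suppose that the extension is entire. If it has finite exponential type and*

$$\int_{\mathbb R}\frac{\log^+|f(x)|}{1+x^2}\,dx<\infty,\tag{4.2}$$

*then $\sigma_c(f)$ equals that type. Otherwise $\sigma_c(f)=\infty$.*

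### 4.2. Sufficient conditions for $\sqrt n$-consistency

**Theorem 4.2.** *Assume (A1)–(A3), (W$_\sigma$), and one of the following:*

*(i) $4\sigma<\sigma(\nu)$, and $\delta=3\sigma$;*

*(ii) $\sigma<\sigma(\nu)$, and $\mathbb Ee^{aZ}<\infty$ for some $a\ne0$.*

*Then the conclusions of Proposition 3.1 hold for $\hat\beta_1$.*

The moment condition in (ii) is automatic when $I\ne\mathbb R$, for instance when $Z$ is a dose.

### 4.3. Necessary conditions for $\sqrt n$-consistency

Let $\mathcal D$ be the set of continuous probability densities that vanish at infinity. It is complete for the distance given by $\|\cdot\|_1+\|\cdot\|_\infty$.

**Theorem 4.3.** *Assume (A1), and let $\mathbb B_0$ be a closed ball of positive radius in the interior of $\mathbb B$.*

*1) Suppose that $\nu$ satisfies (P) and that $\nu^*$ vanishes outside $[-\sigma,\sigma]$. If $\sigma_c(f_\beta)>\sigma$ for all $\beta\in\mathbb B_0$, then $\beta$ is not $\sqrt n$-estimable in $\mathcal P_1$.*

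*2) Suppose that $\sigma_c(f_\beta)=\infty$ for all $\beta\in\mathbb B_0$. Then there is a dense $G_\delta$ set of error densities in $\mathcal D$, all satisfying (N), for which $\beta$ is not $\sqrt n$-estimable in $\mathcal P_1$.*

*If each $f_\beta$, $\beta\in\mathbb B_0$, extends meromorphically to $\mathbb C$, both statements hold with $\mathcal P_0$ in place of $\mathcal P_1$.*

### 4.4. The characterization

**Corollary 4.1.** *Let $m=1$, and let the family satisfy the assumptions of Section 2. Suppose that either $f_\beta=1+\beta f$, or $f_\beta(z)=f(\beta z)$ with $\mathbb B\subset(0,\infty)$ and $I$ equal to $\mathbb R$ or $(0,\infty)$.*

*1) The parameter is $\sqrt n$-estimable in $\mathcal P$ for every error law if and only if $\sigma_c(f)=0$.*

*2) It is $\sqrt n$-estimable in $\mathcal P$ for every error law satisfying (N) if and only if $\sigma_c(f)<\infty$.*

*3) Let $I\ne\mathbb R$ and $\bar\sigma=\sup_{\beta\in\mathbb B}\sigma_c(f_\beta)$. Let $\nu$ satisfy (P), with $\{\nu^*\neq0\}=(-\sigma,\sigma)$ for some finite $\sigma$. Then the parameter is $\sqrt n$-estimable in $\mathcal P$ if $\sigma>\bar\sigma$, and is not if $\sigma<\bar\sigma$.*

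## 5. EXTENSION OF THE ESTIMATION PROCEDURE: THE COX MODEL

The function $e^{\beta z}$, $\beta\ne0$, violates (4.2), so $\hat\beta_1$ is not available. Define

$$\beta_c(\nu)=\sup\Big\{B>0:\ \int_{\mathbb R}e^{-\pi|s|/B}\log|\nu^*(s)|\,ds>-\infty\Big\},\qquad\sup\emptyset=0.$$

Suppose that $\max_{\mathbb B}|\beta|<B<\beta_c(\nu)$. In the strip $0<\operatorname{Im}\zeta<B$, harmonic measure from $iB/2$ has density $(2B\cosh(\pi s/B))^{-1}$ on the real line. The strip therefore carries an outer function $O_j$ with modulus $\min(1,j|\nu^*|^2)$ on the real line, modulus $1$ on the upper edge, and $O_j(iB/2)>0$.

For $0\le\beta<B$, put

$$G_\beta(\zeta)=\frac{-i(\zeta-i\beta/2)}{\sqrt{2\pi}}\,e^{-(\zeta-i\beta/2)^2/2},\qquad G_{\beta,j}(\zeta)=O_j(\zeta)\,O_j(i\beta-\zeta)\,G_\beta(\zeta).$$

For $\beta<0$, put $G_{\beta,j}(s)=-G_{-\beta,j}(-s)$. The second estimator $\hat\beta_2$ is (3.2) with the kernels

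$$k_{\beta,j}(x)=\operatorname{Re}\int_{\mathbb R}e^{isx}G_{\beta,j}(s)\,ds,\qquad x=z-z'.$$

**Theorem 5.1.** *Let $f_\beta(z)=e^{\beta z}$.*

*1) Let $\nu$ be any law with $\mathbb B\subset(-\beta_c(\nu),\beta_c(\nu))$. Under (A2) and $\mathbb E|Z|<\infty$, the conclusions of Proposition 3.1 hold for $\hat\beta_2$.*

*2) Let $I=\mathbb R$ and let $\nu$ satisfy (P). If $\max_{\mathbb B}|\beta|>\beta_c(\nu)$, then $\beta$ is not $\sqrt n$-estimable in $\mathcal P_0$.*

## 6. EXAMPLES

In each example, $\mathbb B$ and $I$ are chosen so that the assumptions of Section 2 hold.

**Example 1. Rational relative risks.** Let $f_\beta=P_\beta/S_\beta$, where the real polynomials $P_\beta$ and $S_\beta\ne0$ have bounded degrees and $C^1$ coefficients. Take a nonzero real Schwartz function $w\in PW_\sigma$, and set $W_\beta=S_\beta w$ and $V_\beta=P_\beta w$. Then (W$_\sigma$) holds for every $\sigma>0$. Hence $\hat\beta_1$ is $\sqrt n$-consistent and asymptotically Gaussian for every error law.

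This covers the excess relative risk model and the polynomial and Cauchy risks of [16]. For $1/(1+\beta^2z^2)$ with Gaussian errors, the risk bound in [16, Example 8] is of order $\exp(-c\sqrt{\log n})$. Here it is $O(1/n)$.

**Example 2. A transcendental relative risk.** The entire function $f(z)=\cosh\sqrt z$ has exponential type zero and satisfies (4.2). So the model $f(\beta z)$ on $(0,\infty)$ is also $\sqrt n$-estimable for every error law.

**Example 3. Periodic relative risks.** For $1+\beta\cos z$ with $\beta\ne0$, the critical bandwidth is $1$. With $I\ne\mathbb R$ and $\varepsilon=\xi/\sigma$, the parametric rate is attainable for $\sigma>1$ and unattainable for $\sigma<1$. The log-linear version $\exp(\beta\cos z)$ is not of exponential type, so Theorem 4.3 2) applies to it.

**Example 4. Infinite critical bandwidth.** Theorem 4.3 2) also applies, even on a bounded interval $I$, to the following risks:

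- $e^{\beta z}$ and $1+\beta ze^{-z}$, which violate (4.2);
- $1+\beta\tanh z$, whose nonempty level sets are vertical progressions and violate (4.1);
- $1+\beta(z-a)_+$ with $a\in I$, which is not meromorphic.

In the last case our conclusion concerns $\mathcal P_1$ only, since the proof perturbs the censoring law given $Z$.

**Example 5. Error laws in the Cox model.** We have $\beta_c=\infty$ whenever $-\log|\nu^*(s)|\le C(1+s^2)$. This includes the laws in the examples of [16] and all infinitely divisible laws.

If $\mathbb Ee^{b\varepsilon}<\infty$, then $\nu^*$ is bounded and analytic in a strip of width $|b|$, so $\beta_c\ge|b|$. Also $\beta_c(\nu_1*\nu_2)=\min(\beta_c(\nu_1),\beta_c(\nu_2))$. Thus the sum of a uniform error and an independent Student error has $\beta_c=\infty$. It has no exponential moment, and its characteristic function has infinitely many zeros.

Every value $B\in(0,\infty)$ occurs too. Let $\varepsilon=\xi/S$, where $S\ge1$ is independent of $\xi$ and $\mathbb P(S>s)=\exp(-e^{\pi s/B})$ for $s\ge1$. For $s\ge1$,

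$$2(1+s)^{-3}\,\mathbb P(S>s+1)\le\nu^*(s)=\mathbb E\,\phi_\xi(s/S)\le\mathbb P(S>s).$$

This law has finite variance, satisfies (N) and (P), and has $\beta_c=B$.

## 7. PROOFS

The letters $c$ and $C$ denote positive constants that may change between occurrences.

### 7.1. Proof of Proposition 3.1

Let $\Phi_n(s,s')$ be the average of $D_i\mathbb 1_{X_i\le X_l}e^{i(sU_i+s'U_l)}$ over $i\ne l$. Its variance is at most $C/n$, uniformly in $(s,s')$. Hence $\Xi_n=\sqrt n\,\|\Phi_n-\mathbb E\Phi_n\|_{L^2(\varrho)}$ is bounded in $L^2(\mathbb P)$.

Put $\mathbb G_n=\sqrt n(M_n-M)$. By (K) and the Cauchy–Schwarz inequality,

$$\sup_\beta\|\mathbb G_n(\beta)\|\le C\,\Xi_n,\qquad\|\mathbb G_n(\beta)-\mathbb G_n(\beta^0)\|\le e(\beta)\,\Xi_n,$$

where $e$ is deterministic and $e(\beta)\to0$ as $\beta\to\beta^0$.

The map $M$ is continuous on a compact set, so the hypotheses give $\|M(\beta)\|\ge c|\beta-\beta^0|$. The definition of $\hat\beta$ gives $\sqrt n\|M(\hat\beta)\|\le2C\,\Xi_n$. This proves the risk bound.

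Uniformly over bounded $v$,

$$\sqrt n\,M_n(\beta^0+v/\sqrt n)=\mathbb G_n(\beta^0)+\dot Mv+o_{\mathbb P}(1).$$

Let $v_n$ minimize $\|\mathbb G_n(\beta^0)+\dot Mv\|$, and let $\hat v=\sqrt n(\hat\beta-\beta^0)$. Both are $O_{\mathbb P}(1)$. Comparing the criterion at these two points and using Pythagoras' theorem gives $\dot M(\hat v-v_n)=o_{\mathbb P}(1)$, which is the stated expansion. Finally, $\dot M^\top M_n(\beta^0)$ is a centered $U$-statistic with a bounded kernel, so [23, Theorem 12.3] applies. ∎

### 7.2. Proof of Theorem 4.1

A meromorphic function is of *bounded type* in a half-plane if it is a quotient of bounded analytic functions there. We use four classical facts.

**(F1)** (Frostman and Nevanlinna, see [18, Chapter X].) Let $f$ be meromorphic in the upper or lower half-plane. If its $\lambda$-points satisfy the Blaschke condition for all $\lambda$ in a set of positive area, then $f$ is of bounded type.

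**(F2)** [11, Chapter 1] For nonzero analytic functions of bounded type in the upper or lower half-plane, the mean type $\mathrm{mt}_\pm(F)=\limsup_{y\to\infty}y^{-1}\log|F(\pm iy)|$ is finite and additive under products.

**(F3)** (Krein, see [20, Chapter 6].) A nonzero entire function is of bounded type in both half-planes if and only if it has finite exponential type and satisfies (4.2). Its type is then $\max(\mathrm{mt}_+,\mathrm{mt}_-)$.

**(F4)** (Beurling and Malliavin [4].) If $E$ is entire of exponential type and satisfies (4.2), then for every $\epsilon>0$ there is a nonzero $w\in PW_\epsilon$ with $wE\in L^2(\mathbb R)$.

Suppose that $V=fW$ as in (1.1). Then $V/W$ extends $f$, which proves 1). Moreover $V-\lambda W\in PW_\sigma$ is nonzero and vanishes on $f^{-1}(\lambda)$. This proves the inequality in 2).

For the equality, suppose that $\mathcal E=\{\lambda:R(f^{-1}(\lambda))<\sigma\}$ has positive outer area. It suffices to show that $\sigma_c(f)\le\sigma$, and then to let $\sigma$ run over the rationals.

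Remove from $\mathcal E$ the countably many critical values of $f$. The Borel set of those $\lambda$ for which the $\lambda$-points satisfy (4.1) then contains $\mathcal E$. By (F1), in each half-plane $f=P/S$ with $P$ and $S$ bounded and analytic.

In each half-plane, $\mathrm{mt}(P-\lambda S)<\mathrm{mt}(S)$ holds for at most one $\lambda$. Indeed, two such values would give $\mathrm{mt}(S)<\mathrm{mt}(S)$ by subtraction. Choose $\lambda\in\mathcal E$ that is exceptional in neither half-plane, and a nonzero $W_1\in PW_\sigma$ vanishing on $f^{-1}(\lambda)$. The function

$$E=\frac{W_1}{f-\lambda}=\frac{W_1S}{P-\lambda S}$$

is entire and of bounded type in both half-planes. By (F2), $\mathrm{mt}_\pm(E)\le\mathrm{mt}_\pm(W_1)\le\sigma$. By (F3), $E$ has type at most $\sigma$ and satisfies (4.2).

Take $w$ from (F4). By the Paley–Wiener theorem, $W=wE$ and $fW=\lambda W+wW_1$ both belong to $PW_{\sigma+\epsilon}$. Hence $\sigma_c(f)\le\sigma$.

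For 3), if $f$ has finite type and satisfies (4.2), then (F4) shows that $\sigma_c(f)$ is at most that type. Conversely, let $V=fW$ with $V,W\in PW_\sigma$. Passing to real or imaginary parts on the real line, we may take $V$ and $W$ real. Then $\mathrm{mt}_+(W)=\mathrm{mt}_-(W)\ge0$. So $f$ is of bounded type in both half-planes with $\mathrm{mt}_\pm(f)\le\sigma$, and (F3) concludes. ∎

### 7.3. Proof of Theorem 4.2

We check the hypotheses of Proposition 3.1. Write $f,W,V$ for the functions at $\beta^0$. By (3.1) and the antisymmetry of $\omega_j$, we have $2^{j+1}M_j(\beta)=\int\omega_j\,d\mu_\beta$, where

$$\mu_\beta=(W_\beta\otimes W_\beta)\,\Gamma_\beta\,K,\qquad\Gamma_\beta(z,z')=f(z)f_\beta(z')-f(z')f_\beta(z).$$

In particular $M(\beta^0)=0$.

The measure $\mu_\beta$ is the difference between $(W_\beta\otimes V_\beta)Q$ and its image under $(z,z')\mapsto(z',z)$. It is therefore $C^1$ in $\beta$ in total variation, and it and its derivatives are dominated by $Cg\otimes g$. Let dots denote derivatives at $\beta^0$ in a direction $v\ne0$. Then

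$$\dot\mu=(W\otimes W)\,\dot\Gamma\,K,\qquad\dot\Gamma(z,z')=f(z)\dot f(z')-f(z')\dot f(z).$$

Suppose that $M(\beta)=0$ for some $\beta\ne\beta^0$, or that $\dot Mv=0$. Let $(\mu,\Gamma)$ be $(\mu_\beta,\Gamma_\beta)$ in the first case and $(\dot\mu,\dot\Gamma)$ in the second. Since $\mu$ is antisymmetric and annihilates every $\omega_j$, we have $\mu^*=0$ on $[-\delta,\delta]^2$. We show that $\Gamma=0$ holds $g\otimes g$-almost everywhere, which contradicts (A3).

*Under (ii).* In each variable separately, $\mu^*$ extends analytically to a strip bordered by the real line, continuously up to the boundary. Boundary uniqueness, applied to one variable at a time, gives $\mu=0$. The weights have isolated zeros and $K>0$, so $\Gamma=0$.

*Under (i).* By Fubini's theorem, $\mu$ annihilates $F_1\otimes F_2$ for all $F_1,F_2\in PW_{3\sigma}$. In the first case, take $F_1=W_\beta WV$ and $F_2=V_\beta W^2$. Then

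$$0=\int(F_1\otimes F_2-F_2\otimes F_1)\,d\mu_\beta=\iint(W_\beta W)^2(z)\,(W_\beta W)^2(z')\,\Gamma_\beta^2\,K.$$

In the second case, take $F_1=W^2V$ and $F_2=W(W\dot V-\dot WV)$. On $I$ we have $F_2=W^3\dot f$, so

$$0=\int(F_1\otimes F_2-F_2\otimes F_1)\,d\dot\mu=\iint W^4(z)\,W^4(z')\,\dot\Gamma^2K.$$

In both cases $\Gamma=0$. ∎

### 7.4. Proof of Theorem 4.3

#### 7.4.1. Two submodels

Let $g_0(z)=e^{-z^2}/\big(1+\sup_\beta|\dot f_\beta(z)/f_\beta(z)|^2\big)$. Take $\eta=1$ and $g\propto g_0e^{q_1}$, where $q_1$ belongs to the space $C_0(I)$ of continuous functions vanishing at the ends of $I$. We use two parameter spaces.

- In $\Theta_0=\mathbb B_0\times C_0(I)$ we set $C=\tau$. This is a submodel of $\mathcal P_0$.
- In $\Theta_1=\Theta_0\times C_0([0,\tau]\times I)$, a third coordinate $q_2$ gives the censoring hazard $\alpha(t,z)=e^{q_2(t,z)}$ before $\tau$. This is a submodel of $\mathcal P_1$.

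Both are complete separable metric spaces.

Fix $\theta$ with $\beta$ in the interior of $\mathbb B_0$, and write $f=f_\beta$. Consider a line through $\theta$ with direction $(e_1,p_1,p_2)$, where $e_1$ is the first basis vector and $p_2$ is absent in $\Theta_0$. Along it, the law of $(X,D,Z)$ has score

$$S=\frac{e_1^\top\dot f}{f}(Z)\big(D-Xf(Z)\big)+\big[p_1(Z)-\mathbb Ep_1(Z)\big]+\Big[p_2(X,Z)\mathbb 1_{D=0,X<\tau}-\int_0^X(p_2\alpha)(t,Z)\,dt\Big].$$

The two brackets are the nuisance scores, and they are bounded. Also $\mathbb E[(D-Xf(Z))^2\mid Z]\le1$. By the choice of $g_0$ and dominated convergence, the Fisher information is finite and continuous along the line. The line is therefore differentiable in quadratic mean [23, Lemma 7.6].

This property passes to the law of the observations, with score $\mathbb E[S\mid X,D,U]$; see [23, Section 25.5.2]. Define

$$\mathcal I(\theta,\nu)=\inf_{p_1,p_2}\mathbb E\big(\mathbb E[S\mid X,D,U]\big)^2.\tag{7.1}$$

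By Lemma 8.1, it suffices to prove that $\mathcal I(\cdot,\nu)$ vanishes on a dense set.

Let $\psi(X,D,U)$ be centered, square integrable and orthogonal to all nuisance scores. For part 1) we shall show that

$$\mathbb E[\psi\mid X,D,Z]=0.\tag{7.2}$$

Applied to the efficient score $\psi$, this gives $\mathcal I(\theta,\nu)=\mathbb E\psi^2=\mathbb E(\psi S)=0$.

#### 7.4.2. A consequence of (P)

Let $\mathcal H=L^2(\langle u\rangle^{-\kappa}du)$ and $A\varphi(z)=\int\varphi(z+x)\,\nu(dx)$. Translation by $x$ has norm at most $\langle x\rangle^{\kappa/2}$ on $\mathcal H$, so $A$ is bounded on $\mathcal H$.

For $z$ in a compact subinterval of $I$, the densities of $(X,D,Z)$ are bounded below, uniformly in time. By (P), the densities of $(X,D,U)$ are then at least $c\langle u\rangle^{-\kappa}$. Hence the sections of $\psi$ lie in $\mathcal H$, with norms that are square integrable in time. Put

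$$h^1_t=A\psi(t,1,\cdot),\qquad h^0_t=A\psi(t,0,\cdot)\quad(t<\tau),\qquad h_*=A\psi(\tau,0,\cdot).$$

The function $h^0_t$ is used only in $\Theta_1$. These are the components of the conditional expectation in (7.2).

Orthogonality to the scores $p_1$ gives $\mathbb E[\psi\mid Z]=0$. In $\Theta_0$, this reads

$$H(f(z),z)=0\ \text{ a.e. on }I,\qquad H(\lambda,z)=\int_0^\tau\lambda e^{-\lambda t}h_t^1(z)\,dt+e^{-\lambda\tau}h_*(z).\tag{7.3}$$

The map $\lambda\mapsto H(\lambda,\cdot)\in\mathcal H$ is entire, and its Taylor coefficients lie in $A\mathcal H$. If it vanishes identically, then $h_*=H(0,\cdot)=0$, and $h^1=0$ by uniqueness of the Laplace transform. So $H\equiv0$ implies (7.2).

#### 7.4.3. Proof of 1)

Let $\mathcal H_\sigma$ be the closed subspace of $\mathcal H$ formed by the functions with spectrum in $[-\sigma,\sigma]$. The operator $A$ maps the dense subspace $L^2(\mathbb R)$ into $\mathcal H_\sigma$, and hence maps all of $\mathcal H$ into $\mathcal H_\sigma$.

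Every $h\in\mathcal H_\sigma$ is reproduced by convolution with a fixed function whose Fourier transform is smooth and compactly supported. So $h$ is entire, and convergence in $\mathcal H_\sigma$ implies locally uniform convergence on $\mathbb C$. Moreover,

$$wh\in PW_{\sigma+\epsilon}\quad\text{for every Schwartz function }w\in PW_\epsilon.\tag{7.4}$$

**Study of $\Theta_0$, for meromorphic $f$.** The function $H$ is entire in both variables. By analytic continuation, (7.3) holds at every $z\in\mathbb C$ that is not a pole of $f$. Thus $H(\lambda,\cdot)$ vanishes on $f^{-1}(\lambda)$.

If $H\not\equiv0$, then $H(\lambda,\cdot)\ne0$ outside a discrete set of $\lambda$. By (7.4), $R(f^{-1}(\lambda))\le\sigma$ for almost every $\lambda$. Theorem 4.1 then gives $\sigma_c(f)\le\sigma$, a contradiction. So (7.2) holds.

**Study of $\Theta_1$.** For $t<\tau$, let $\bar h_t(z)=\mathbb E[\psi\mid X>t,Z=z]$. Then $\bar h_0=0$. Orthogonality to the scores $p_2$ reads

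$$\iint p_2\,\alpha\,y\,(h^0-\bar h)\,g\,dt\,dz=0,$$

so $h^0=\bar h$ almost everywhere. We also have $\partial_t(y\bar h)=-y(fh^1+\alpha h^0)$ and $\partial_ty=-(f+\alpha)y$. These give $\partial_t\bar h=f\,(h^0-h^1)$. Hence, for almost every $t$,

$$h^0_t=f\,W_t\ \text{ on }I,\qquad W_t=\int_0^t(h_u^0-h_u^1)\,du.$$

Both $h_t^0$ and $W_t$ lie in $\mathcal H_\sigma$. Since $\sigma_c(f)>\sigma$, (7.4) forces $W_t=0$. Thus $h^0=h^1=0$, and $h_*=\lim_{t\uparrow\tau}\bar h_t=0$ on $I$. This is (7.2).

#### 7.4.4. Proof of 2)

We first show that $\mathcal I(\theta,\cdot)$ is upper semicontinuous on $\mathcal D$. The scores $S$ do not depend on $\nu$.

Consider a function $S$ of $(X,D,Z)$ with $|S|\le N$. Then $\mathbb E(\mathbb E[S\mid X,D,U])^2=\int b_\nu^2/p_\nu$, where $p_\nu$ is the density of the observations and $|b_\nu|\le Np_\nu$. Both $b_\nu$ and $p_\nu$ are convolutions with $\nu$, so they are $L^1$-continuous in $\nu$. The function $b^2/p$ is Lipschitz on the cone $|b|\le Np$. Hence the integral is continuous in $\nu$.

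Conditional expectation is a contraction in $L^2$, so truncation extends this continuity to square integrable $S$. Thus (7.1) is an infimum of continuous functions, and $\{\nu:\mathcal I(\theta,\nu)=0\}$ is a $G_\delta$ set.

Compactly supported densities $\nu_0$ are dense in $\mathcal D$. The convolution of $\nu_0$ with the law of $\xi/\sigma$ satisfies (P), has spectrum in $[-\sigma,\sigma]$, and tends to $\nu_0$ as $\sigma\to\infty$. By Section 7.4.3, the $G_\delta$ set above is dense.

Condition (N) also defines a $G_\delta$ set, because having no zero in $[-N,N]$ is an open condition. To see that this set is dense, consider $(1-t)\nu_0+t\,\mathcal N(a,1)$ with $0<t<1/2$. Its transform can vanish only where

$$|\nu_0^*(s)|^2e^{s^2}=t^2/(1-t)^2.$$

By analyticity, this is a countable set, and it does not contain $0$. Each of its points is a zero for at most countably many $a$. So (N) holds for some $a$, and we let $t\to0$.

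Intersect the set defined by (N) with the sets $\{\mathcal I(\theta,\cdot)=0\}$, for $\theta$ in a countable dense set. Baire's theorem and Lemma 8.1 conclude. ∎

### 7.5. Proof of Corollary 4.1

Let $V=fW$ be a real pair in (1.1).

For $f_\beta=1+\beta f$, we have $\sigma_c(f_\beta)=\sigma_c(f)$ when $\beta\ne0$. Take $W_\beta=W$ and $V_\beta=W+\beta V$.

For $f_\beta(z)=f(\beta z)$, we have $\sigma_c(f_\beta)=\beta\sigma_c(f)$. Multiply $V$ and $W$ by a real Schwartz function with arbitrarily small spectrum, so that both become Schwartz functions. Then take $W_\beta(z)=W(\beta z)$ and $V_\beta(z)=V(\beta z)$.

In both cases, (W$_\sigma$) holds for every $\sigma>\bar\sigma=\sup_\beta\sigma_c(f_\beta)$. For $0<\sigma<\bar\sigma$, we have $\sigma_c(f_\beta)>\sigma$ on an interval of values of $\beta$.

Sufficiency in 1) and 2) now follows from Theorem 4.2 (i). Necessity in 1) follows from Theorem 4.3 1) with $\varepsilon=\xi/\sigma$, and in 2) from Theorem 4.3 2). Statement 3) follows from Theorem 4.2 (ii) and Theorem 4.3 1). ∎

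### 7.6. Proof of Theorem 5.1

#### 7.6.1. Proof of 1)

**Condition (K).** Let $\varrho$ be the image of $e^{-s^2/4}ds$ under $s\mapsto(s,-s)$, and let $a_{\beta,j}=e^{s^2/4}G_{\beta,j}/|\nu^*|^2$. We have $|O_j|\le1$ in the strip and $|O_j|\le j|\nu^*|^2$ on the real line. Hence $|a_{\beta,j}|\le Cj$.

For almost every $s$, the map $\beta\mapsto G_{\beta,j}(s)$ is continuous. At $\beta=0$, this follows from Fatou's theorem on boundary values and the oddness of $G_{0,j}$. Dominated convergence gives (K). It also shows that $k_{\beta,j}$ is continuous in $\beta$ in the supremum norm. The kernels are bounded uniformly in $\beta$ and $j$.

**Two properties of the kernels.** For $\beta>0$, the function $G_{\beta,j}$ is analytic in $0<\operatorname{Im}\zeta<\beta$ and has Gaussian decay there. It satisfies $G_{\beta,j}(i\beta-\zeta)=-G_{\beta,j}(\zeta)$. Moving the line of integration to $\operatorname{Im}\zeta=\beta$ gives

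$$k_{\beta,j}(-x)=-e^{\beta x}k_{\beta,j}(x).\tag{7.5}$$

By continuity and reflection, (7.5) also holds for $\beta\le0$.

Next, dominated convergence gives $O_j(iB/2)\to1$. The integral of $|1-O_j|^2$ against harmonic measure from $iB/2$ is at most $2-2O_j(iB/2)$. So $O_j\to1$ pointwise in the strip, and locally in measure on the real line. Therefore, uniformly in $x$,

$$k_{\beta,j}(x)\longrightarrow k_\beta(x):=x\,e^{-\beta x/2-x^2/2}\qquad(j\to\infty).\tag{7.6}$$

**Identification.** Let $\bar Q$ be the image of $Q$ under $x=z-z'$. It has a density and a finite first moment. By (3.1), its reflection is $e^{-\beta^0x}\bar Q(dx)$, so it charges both half-lines.

By (7.5), $M(\beta^0)=0$, and for $\beta\ne\beta^0$,

$$2^jM_j(\beta)=\int_{(\beta^0-\beta)x>0}k_{\beta,j}(x)\big(1-e^{-(\beta^0-\beta)x}\big)\,\bar Q(dx).\tag{7.7}$$

By (7.6), this converges as $j\to\infty$ to the integral of a function of constant nonzero sign. Hence $M(\beta)\ne0$.

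Divide (7.7) by $\beta-\beta^0$. The quotient is bounded uniformly in $j$. Its one-sided limits at $\beta^0$ are the integrals of $-xk_{\beta^0,j}$ against $\bar Q$ over the two half-lines, and these agree by (7.5). So $M$ is differentiable at $\beta^0$, and

$$2^j\dot M_j=-\frac12\int xk_{\beta^0,j}\,d\bar Q\ \longrightarrow\ -\frac12\int xk_{\beta^0}\,d\bar Q<0.$$

Proposition 3.1 applies.

#### 7.6.2. Proof of 2)

After a change of sign if necessary, choose $\mathbb B_0\subset(\beta_c,\infty)$. We work in $\Theta_0$. Sections 7.4.1 and 7.4.2 use no property of $\nu$ other than (P).

Write $H(\lambda,\cdot)=\sum_j\lambda^jH_j$, with $H_j\in A\mathcal H$ and $\sum_j\|H_j\|_{\mathcal H}<\infty$. Suppose that $H\not\equiv0$, and let $H_j$ be the first nonzero coefficient. By (7.3), for almost every $z<0$,

$$e^{-\beta z}|H_j(z)|\le\sum_{l>j}|H_l(z)|.$$

Hence $e^{-\beta z}H_j\in\mathcal H$. Lemma 8.2 gives $\beta\le\beta_c$, a contradiction. So $H\equiv0$ and $\mathcal I(\theta,\nu)=0$. Lemma 8.1 concludes. ∎

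## 8. APPENDIX

**Lemma 8.1.** *Let $\Theta$ be $\Theta_0$ or $\Theta_1$. If $\mathcal I(\cdot,\nu)$ vanishes on a dense subset of $\Theta$, then $\beta$ is not $\sqrt n$-estimable in $\Theta$.*

**Proof.** Given a sequence of estimators, put

$$\mathcal F_N=\{\theta:\ \mathbb P_\theta(\sqrt n|\hat\beta-\beta|>N)\le1/4\text{ for all }n\ge N\}.$$

The laws are continuous in $\theta$ in total variation, by Scheffé's lemma. Fatou's lemma then shows that $\mathcal F_N$ is closed. If the estimators were $\sqrt n$-consistent everywhere, the sets $\mathcal F_N$ would cover $\Theta$. By Baire's theorem, one of them would have an interior point $\theta$ with $\mathcal I(\theta,\nu)=0$.

Choose a line $(\theta_t)$ through $\theta$, as in Section 7.4.1, whose information is less than $(10N)^{-2}$. Let $t_n=3N/\sqrt n$. For large $n$, we have $\theta_{t_n}\in\mathcal F_N$, and

$$n\int\big(\sqrt{d\mathbb P_{\theta_{t_n}}}-\sqrt{d\mathbb P_\theta}\big)^2\le(3/20)^2.$$

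So the laws of the two samples are within $3/20$ in total variation.

Now consider the events that $\hat\beta$ lies within $N/\sqrt n$ of each of the two parameters. They are disjoint, and each has probability at least $3/4$ under its own law. The total variation distance is therefore at least $1/2$, a contradiction. ∎

**Lemma 8.2.** *Assume (P). Let $\varphi\in\mathcal H$ and $h=A\varphi\ne0$. If $e^{-bz}h\in\mathcal H$ for some $b>0$, then $b\le\beta_c(\nu)$.*

**Proof.** Put $\bar\kappa=(\kappa+1)/2$ and $\phi(s)=\nu^*(-s)$. We may assume that $r$ is not an integer. Let $p=\lfloor r\rfloor\ge1$. Then $\phi$ has $p$ bounded derivatives, and $\phi^{(p)}$ is Hölder of order $r-p$.

The function $F(\zeta)=\int e^{i\zeta z}h(z)\,dz$ is analytic and not identically zero in $0<\operatorname{Im}\zeta<b$. It is bounded on closed substrips. We show that $F$ is small near the places where $\phi$ is small.

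**Step 1. A bound near the real line.** We claim that, for $0<y\le\min(1,b/2)$,

$$|F(s+iy)|\le Cy^{-\bar\kappa}\Big(\sum_{j\le p}y^j|\phi^{(j)}(s)|+y^r\Big).\tag{8.1}$$

Let $\chi$ be smooth, with $0\le\chi(v)\le e^{-v}$, equal to $e^{-v}$ for $v\ge-1$ and to $0$ for $v\le-2$. Since $e^{-bz}h\in\mathcal H$, replacing $e^{-yz}$ by $\chi(yz)$ changes $F(s+iy)$ by $O(y^r)$. The modified integral equals

$$\int e^{-isx}L(x)\,\nu(dx),\qquad L(x)=\int\varphi(u)e^{isu}\chi(y(u-x))\,du.$$

The Cauchy–Schwarz inequality gives $|L^{(j)}(x)|\le C_jy^{j-\bar\kappa}\langle yx\rangle^{\kappa/2}$. Treating $|yx|\le1$ and $|yx|>1$ separately, we find that $L$ differs from its Taylor polynomial of degree $p$ at $0$ by at most $Cy^{-\bar\kappa}|yx|^r$. Integrating against $e^{-isx}\nu(dx)$ proves (8.1).

**Step 2. Propagation into the strip.** Let

$$\rho(s)=\max_{0\le j\le p}|\phi^{(j)}(s)|^{1/(r-j)}.$$

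This function is bounded and continuous. By Taylor's formula,

$$|\phi^{(j)}(s)|\le C\big(\rho(v)+|s-v|\big)^{r-j}.\tag{8.2}$$

Fix $\gamma\in(1,2)$ with $r/\gamma>\bar\kappa$, and fix $0<y_0\le\frac13\min(1,b/2)$. Consider the convex domain

$$\Pi=\{s+iy:\ |s|^\gamma+(y/y_0-1)^2<1\}.$$

Its boundary is of class $C^{1,\gamma-1}$. By the Kellogg–Warschawski theorem [19, Theorem 3.5], its harmonic measure dominates a multiple of arc length, uniformly for poles in a compact subset.

Let $a(v)=c_0\rho(v)^\gamma+\epsilon$, with $c_0,\epsilon>0$ so small that $a\le y_0/4$. Put $\Pi_v=\Pi+v+ia(v)$. At every point $s+iy$ of the closure of $\Pi_v$, we have $\rho(v)+|s-v|\le Cy^{1/\gamma}$. So (8.1) and (8.2) give

$$|F(s+iy)|\le Cy^{r/\gamma-\bar\kappa}\tag{8.3}$$

there, with $C$ independent of $v$ and $\epsilon$.

Fix $s_1\in\mathbb R$ and let $J=[s_1-\frac14,s_1+\frac14]$. Let $\Omega$ be the union of the domains $\Pi_v$ over a finite grid of points $v\in J$. The point $\zeta_1=s_1+iy_0$ lies in every $\Pi_v$, and $\zeta_1-v-ia(v)$ stays in a fixed compact subset of $\Pi$.

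For $s\in J$, let $s+iy_\Omega(s)$ be the lowest point of $\overline\Omega$ above $s$. It lies on $\partial\Omega\cap\partial\Pi_v$ for some $v$. Harmonic measure increases with the domain, so the harmonic measure of $\Omega$ from $\zeta_1$ is at least $c\,ds$ on this graph. Since $\log|F|$ is subharmonic and $\log y\le0$ on $\partial\Omega$, (8.3) gives

$$\log|F(\zeta_1)|\le C+c\int_J\log y_\Omega(s)\,ds.$$

As the grid is refined, $\limsup y_\Omega\le a$. Apply Fatou's lemma, and then let $\epsilon\to0$. With constants independent of $s_1$, we obtain

$$\log|F(s_1+iy_0)|\le C-c\int_J\log^+(1/\rho).\tag{8.4}$$

**Step 3. From $\rho$ to $\phi$.** Let $0<t<1$. Cut $J$ into $O(1/t)$ intervals of length at most $c_1t$, with $c_1$ small.

Suppose that one of them contains a point $v$ with $\rho(v)\ge t$. Choose $j$ with $|\phi^{(j)}(v)|=\rho(v)^{r-j}$. By Taylor's formula, $|\phi^{(j)}-\phi^{(j)}(v)|\le Cc_1^{r-p}\rho(v)^{r-j}$ on this interval. So the real or the imaginary part of $\phi^{(j)}$ has modulus at least $t^r/4$ throughout the interval.

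We use the sublevel set estimate [8]: if a real $C^j$ function $u$ satisfies $|u^{(j)}|\ge\lambda$ on an interval, with $j\ge1$, then $\{|u|\le d\}$ has measure at most $C_j(d/\lambda)^{1/j}$ in that interval. It follows that $\{8|\phi|\le t^{r+2p}\}$ meets our interval in a set of measure at most $Ct^2$. If $j=0$, this set is empty. Summing over the intervals,

$$\big|\{s\in J:8|\phi(s)|\le t^{r+2p}\}\big|\le\big|\{s\in J:\rho(s)<t\}\big|+Ct.$$

Integrate against $dt/t$ over $(0,1)$ and use (8.4). This gives

$$\int_J\log(1/|\phi|)\le C+C\int_J\log^+(1/\rho)\le C-C\log|F(s_1+iy_0)|.\tag{8.5}$$

**Step 4. Conclusion.** The function $F$ is bounded and not identically zero on the strip $y_0\le\operatorname{Im}\zeta\le b-y_0$. So $\log|F|$ is integrable against harmonic measure on its edges, and

$$\int e^{-\pi|s_1|/(b-2y_0)}\log|F(s_1+iy_0)|\,ds_1>-\infty.$$

Integrating (8.5) against the same weight shows that $\beta_c(\nu)\ge b-2y_0$. Since $y_0$ is arbitrarily small, the lemma follows. ∎
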